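# The Vapnik–Chervonenkis Entropy Condition Characterizes Prediction of Non-Anticipating Labels from Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that the entropy condition of Vapnik and Chervonenkis does not imply the Glivenko–Cantelli property for stationary ergodic processes. We show what it does characterize. For every such process in a standard Borel space and every countable class of sets, the condition is necessary and sufficient for a uniform strong law of forecast errors, and for sequential classification with vanishing regret. The labels may be adversarial but must not anticipate the process. A single rule, which knows neither the class nor the law of the process, attains the exact asymptotic minimax regret. We also determine that regret for unrestricted binary labels, where the entropy condition no longer suffices.

Key Words: Uniform strong law, Vapnik–Chervonenkis entropy, sequential prediction, minimax regret, stationary ergodic processes.

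## 1 Introduction

In pattern recognition and machine learning, a uniform strong law is usually a means to an end. The end is a procedure that learns from data and performs about as well as the best member of a given class.

Let $X_0,X_1,\ldots$ be a stationary ergodic process with marginal distribution $P$, and let $\mathcal C$ be a countable class of measurable sets. The uniform strong law for $\mathcal C$ is the statement

$$\sup_{C\in\mathcal C}\Big|\frac1n\sum_{i=0}^{n-1}I_C(X_i)-P(C)\Big|\to0\quad\text{w.p.1.}\tag{1}$$

For i.i.d. observations, Vapnik and Chervonenkis (1971) proved that (1) is equivalent to the *entropy condition*: the number of ways in which $\mathcal C$ splits the first $n$ observations grows subexponentially. Talagrand (1987) gave a second criterion in terms of shattering. Nobel (1995) used Rokhlin towers to show that neither criterion implies (1) for ergodic processes. Positive results for dependent data assume more, either of the process (Nobel and Dembo (1993), Yu (1994)) or of the class (Adams and Nobel (2010), van Handel (2013)). This leaves open what the two criteria say about a general ergodic process, and whether one can still learn when they hold.

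Suppose that each $X_i$ carries a binary label $Y_i$, to be forecast from $X_0,\ldots,X_i$ and the earlier labels. The labels may be nonstationary and chosen by an adversary. We ask only that they reveal nothing about future observations beyond what the observations so far reveal. We construct forecasts $p_i$ such that

$$\sup_{C\in\mathcal C}\Big|\frac1n\sum_{i=0}^{n-1}(Y_i-p_i)\,I_C(X_i)\Big|\to0\quad\text{w.p.1}\tag{2}$$

whenever the entropy condition holds. When it fails, no forecasts achieve (2) for all such labels. The same condition decides whether one can classify as well as the best set in $\mathcal C$ chosen in hindsight, and it is equivalent to a randomized form of Talagrand's criterion. No mixing is assumed, and one rule serves for all classes and all stationary ergodic processes. In contrast, (1) turns out to be neither necessary nor sufficient for learning in this sense.

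The closest earlier work concerns prediction with random observations and adversarial labels. For arbitrary sequences of observations, sublinear regret requires finite Littlestone dimension (Ben-David *et al.* (2009)), which excludes even half-lines. The i.i.d. case was treated by Lazaric and Munos (2009) and Rakhlin *et al.* (2011), and recently sharpened by Wu and Szpankowski (2026). Wu *et al.* (2023) and Blanchard and Kpotufe (2025) allow dependence but restrict the conditional distributions. When the law of the process is known, one can simulate future observations, as in Rakhlin and Sridharan (2015). For unknown stationary processes, Györfi *et al.* (1999) treat jointly stationary ergodic labels. Hanneke (2022) allows arbitrary labels and competes with each *fixed* classifier, with no uniformity over a class.

In our setting a cover of $\mathcal C$ built from past data need not cover it on future data, and the future cannot be simulated. We use instead forecasts whose errors are uncorrelated with simple functions of the recent past. The main step, Proposition 2, shows that these errors are then uncorrelated with functions of the *future* observations as well. Strategies that know the future can therefore be used in the analysis, although the rule never computes them.

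The forecasts come from the defensive forecasting method of Vovk *et al.* (2005). The strategies used in the analysis are those of Cover (1965) and Cesa-Bianchi *et al.* (1997). The principle that zero entropy sequences cannot correlate with unpredictable ones appears in the work of Weiss (1971) and Kamae (1973) on normal numbers, and in McGoff and Nobel (2020). The link between positive entropy and shattered sets of positive density is familiar in topological dynamics (*cf.* Kerr and Li (2007)).

## 2 Preliminaries

Throughout, $(\mathcal X,\mathcal S)$ is a standard Borel space, $\mathcal S_0$ is a countable algebra generating $\mathcal S$, and $\mathcal C\subseteq\mathcal S$ is countable and nonempty. The process $X=\{X_i\}$ is stationary and ergodic. We extend it to all $i\in\mathbb Z$, although only $X_0,X_1,\ldots$ are observed. Write $\theta$ for the shift and $X_{\le i}$ for $(X_j)_{j\le i}$. Logarithms are natural, $H(t)=-t\log t-(1-t)\log(1-t)$, and sums over $i<n$ start at zero.

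The *trace* and the *index* of $\mathcal C$ on the sample are

$$\mathcal T(X_0,\ldots,X_{n-1})=\{(I_C(X_0),\ldots,I_C(X_{n-1})):C\in\mathcal C\},\qquad \Delta_n=|\mathcal T(X_0,\ldots,X_{n-1})|.$$

A set of times $J\subseteq\mathbb Z$ is *shattered* if, for every finite $F\subseteq J$, each vector in $\{0,1\}^F$ has the form $(I_C(X_i))_{i\in F}$. The two classical results read as follows.

**Theorem A (Vapnik and Chervonenkis)** *For i.i.d. $X$, the law (1) is equivalent to the convergence of $n^{-1}\log\Delta_n$ to zero in probability.* □

**Theorem B (Talagrand)** *For i.i.d. $X$ with non-atomic $P$, the law (1) fails precisely when $\{i:X_i\in A\}$ is almost surely shattered for some $A$ with $P(A)>0$.* □

Let $V_n$ be the size of the largest shattered subset of $\{0,\ldots,n-1\}$. Let $\sigma_i$ be independent uniform signs, independent of $X$, and put $M_n=\max_C\sum_{i<n}\sigma_iI_C(X_i)$. The sequences $\log\Delta_n$, $V_n$ and $M_n$ are subadditive, and $\{(X_i,\sigma_i)\}$ is ergodic. By Kingman's theorem (*cf.* Steele (1978)) there are constants $h$, $v$ and $\rho$ such that

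$$\frac{\log\Delta_n}{n}\to h,\qquad \frac{V_n}{n}\to v,\qquad \frac{M_n}{n}\to\rho$$

almost surely and in mean. Each constant is the infimum of the corresponding expectations. The entropy condition says that $h=0$.

**Lemma 1** *One has $v/2\le\rho\le\sqrt{h/2}$. If one of $h,v,\rho$ is zero, so are the others.*

**Proof:** Given $X$, take a shattered set $S\subseteq\{0,\ldots,n-1\}$ of size $V_n$. Choose $C$, as a function of $(\sigma_i)_{i\in S}$ alone, so that for $i\in S$ it contains $X_i$ exactly when $\sigma_i=1$. This gives $E(M_n\mid X)\ge V_n/2$. The standard sub-Gaussian maximal inequality, applied to the sums $\sum\sigma_i(I_C(X_i)-\frac12)$, gives $E(M_n\mid X)\le\sqrt{n\log\Delta_n/2}$. Finally, Sauer's (1972) lemma gives $\log\Delta_n\le nH(V_n/n)$ when $V_n\le n/2$, so $v=0$ implies $h=0$. □

A *label sequence* is a sequence $Y_0,Y_1,\ldots$ of $[0,1]$-valued random variables defined jointly with $X$. It is *non-anticipating* if, for each $i$,

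$$(Y_0,\ldots,Y_i)\ \text{ and }\ X_{>i}\ \text{ are conditionally independent given }\ X_{\le i}.$$

This is the non-causality condition of econometrics (*cf.* Chamberlain (1982)). It holds whenever $Y_i$ is a function of $i$, of $X_{\le i}$ and of randomness independent of $X$. It holds in particular for the *coin labels* $Y_i=(1+\sigma_i)/2$. If $X$ is a *trajectory*, meaning that $X_{i+1}=TX_i$ for a measurable map $T$, then every label sequence is non-anticipating.

A *rule* $p$ is a sequence of measurable $[0,1]$-valued functions $p_i=p_i(X_0,\ldots,X_i,Y_0,\ldots,Y_{i-1})$. Let $\Gamma_n(p)$ be the supremum in (2). For binary labels, a rule $q$ defines a classifier that announces 1 with probability $q_i$, and so errs with probability $|q_i-Y_i|$. Its *regret* is

$$R_n(q)=\frac1n\sum_{i<n}|q_i-Y_i|-\min_{C\in\mathcal C}\frac1n\sum_{i<n}|I_C(X_i)-Y_i|.$$

## 3 A Characterization

**Theorem 1** *There are rules $p^*$ and $q^*$, depending only on $(\mathcal X,\mathcal S)$, such that the following are equivalent for every stationary ergodic process $X$ and every countable class $\mathcal C$.*

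*a. $n^{-1}\log\Delta_n\to0$ in probability.*

*b. $\Gamma_n(p^*)\to0$ w.p.1 for every non-anticipating label sequence.*

*c. $\limsup_nR_n(q^*)\le0$ w.p.1 for every binary non-anticipating label sequence.*

*d. For coin labels there is a rule $p$, possibly tailored to $\mathcal C$ and to the law of $X$, such that $\Gamma_n(p)$ or $R_n(p)$ tends to zero in probability.*

*e. There is no binary process $\{Z_i\}$, jointly stationary with $X$, such that $\mathbb P(Z_0=1)>0$ and $\{i:Z_i=1\}$ is almost surely shattered.*

Parts a and e are the ergodic counterparts of the conditions in Theorems A and B. Nobel's class has polynomial index, so it satisfies b and c although it violates (1). The rule $q^*$ remains optimal when the entropy is positive.

**Theorem 2** *For every stationary ergodic $X$, every countable $\mathcal C$ and every binary non-anticipating label sequence $Y$, one has $\limsup_nR_n(q^*)\le\rho$ w.p.1. With suprema taken over all such $Y$,*

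$$\lim_n\ \sup_YE\,R_n(q^*)=\lim_n\ \inf_q\ \sup_YE\,R_n(q)=\rho.$$

Thus knowledge of the class and of the law of the process gives no asymptotic advantage.

We first construct the rules. Let $\psi_i(p)$ be the point of $[0,1]$ nearest to $\frac12+(i+1)(p-\frac12)$. Write

$$U_i^m=(Y_{i-m},\ldots,Y_{i-1},\,p^*_{i-m},\ldots,p^*_{i-1},\,p^*_i)\in[0,1]^{2m+1}.$$

An *elementary test* is specified by an integer $m\ge0$, a product $B$ of $m+1$ sets from $\mathcal S_0$, and a monomial $u$ with coefficient one. Its value at time $i\ge m$ is $I_B(X_{i-m},\ldots,X_i)\,u(U_i^m)$, and its value at earlier times is zero. Enumerate these tests as $g_2,g_3,\ldots$, and let $g_{k,i}(p)$ be the value of $g_k$ at time $i$ when $p$ is put in place of $p_i^*$. Add the test $g_{1,i}(p)=1-2\psi_i(p)$. Every $g_{k,i}$ is continuous in $p$ and bounded by one.

Given the data and forecasts before time $i$, together with $X_i$, define

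$$w_j=Y_j-p_j^*,\qquad S_{k,i}=\sum_{j<i}w_j\,g_{k,j}(p_j^*),\qquad F_i(p)=\sum_{k\ge1}2^{-k}S_{k,i}\,g_{k,i}(p).$$

The function $F_i$ is continuous. Let $p_i^*$ be the least $p\in[0,1]$ with $F_i(p)\le0$, or 1 if there is none. This choice is measurable, since the minimum of $F_i$ over an interval is an infimum over a countable set. Put $q_i^*=\psi_i(p_i^*)$.

**Proposition 1** *For all data, $|S_{k,n}|\le\sqrt{2^kn}$. For binary labels,*

$$\sum_{i<n}|q_i^*-Y_i|=\sum_{i<n}\min(p_i^*,1-p_i^*)+O(\sqrt n),\tag{3}$$

*with an absolute implied constant.*

**Proof:** Either $F_i(p_i^*)=0$, or $p_i^*=0$ and $F_i(0)<0$, or $p_i^*=1$ and $F_i(1)>0$. In each case $w_iF_i(p_i^*)\le0$. Hence

$$\sum_k2^{-k}S_{k,i+1}^2\le\sum_k2^{-k}S_{k,i}^2+2w_iF_i(p_i^*)+1\le\sum_k2^{-k}S_{k,i}^2+1,$$

which proves the first claim. For binary $Y_i$ and any $d\in[0,1]$,

$$|d-Y_i|=\big[p_i^*(1-d)+(1-p_i^*)d\big]+w_i(1-2d).\tag{4}$$

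The bracket is at least $\min(p_i^*,1-p_i^*)$. When $d=q_i^*$ it exceeds this minimum by at most $1/(i+1)$, and the last terms sum to $S_{1,n}$. This gives (3). □

Call a sequence of random variables $A_n$, which may depend on the labels, *negligible* if $A_n/n\to0$ w.p.1 for each non-anticipating label sequence and $E|A_n|/n\to0$ uniformly over such sequences. The next result allows tests that look at the entire future of $X$.

**Proposition 2** *If $f:\mathcal X^{\mathbb Z}\to\mathbb R$ is bounded and measurable and $u:[0,1]^{2m+1}\to\mathbb R$ is continuous, then*

$$A_n(f)=\sum_{i=m}^{n-1}w_i\,u(U_i^m)\,f(\theta^iX)$$

*is negligible.*

**Proof:** We have $|A_n(f)-A_n(f')|\le\|u\|_\infty\sum_{i<n}|f-f'|(\theta^iX)$. By the ergodic theorem, the bounded functions for which the claim holds therefore form a linear space closed under $L_1$ approximation.

Suppose first that $f$ is the indicator of a rectangle with sides in $\mathcal S_0$, involving finitely many coordinates $j\le0$. For polynomial $u$ the claim follows from Proposition 1, and for continuous $u$ it follows by uniform approximation. Consequently the claim holds whenever $f(X)$ is a function of $X_{\le0}$.

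It remains to treat $f(X)$ depending only on $X_{\le L}$ for some $L\ge1$, as such functions are dense in $L_1$. Put $\bar f(X)=E(f(X)\mid X_{\le0})$ and $\mathcal G_i=\sigma(X_{\le i},Y_0,\ldots,Y_i)$. Non-anticipation and stationarity give

$$E\big(f(\theta^iX)\mid\mathcal G_i\big)=E\big(f(\theta^iX)\mid X_{\le i}\big)=\bar f(\theta^iX).$$

The factor $w_iu(U_i^m)$ is $\mathcal G_i$-measurable. So the $i$th term of $A_n(f-\bar f)$ is bounded, is $\mathcal G_{i+L}$-measurable, and has conditional mean zero given $\mathcal G_i$. Grouping the terms by the residue of $i$ modulo $L$ writes $A_n(f-\bar f)$ as a sum of $L$ martingales with uniformly bounded increments, which is negligible. We have already seen that $A_n(\bar f)$ is negligible. □

We apply this to overlapping blocks of a fixed length $L$. Let $\mathcal T_t=\mathcal T(X_t,\ldots,X_{t+L-1})$. This random set takes finitely many values. Decomposing according to its value, Proposition 2 shows that for each $j<L$

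$$\sum_{t<n}w_{t+j}\,G\big(\mathcal T_t,U^j_{t+j}\big)\quad\text{is negligible}\tag{5}$$

whenever $G$ is continuous in its second argument. We also use the fact that, for $|c_i|\le1$,

$$\Big|L\sum_{i<n}c_i-\sum_{t<n}\sum_{j<L}c_{t+j}\Big|\le L^2.\tag{6}$$

**Proposition 3** *For non-anticipating labels, $\limsup_n\Gamma_n(p^*)\le\sqrt{2h}$ w.p.1.*

**Proof:** Let $\tau\subseteq[-1,1]^L$ be finite and nonempty, and let $z\in[-1,1]^L$. Let $b$ run through the list of the $N=2|\tau|$ vectors in $\tau$ and $-\tau$. Put $\lambda=\sqrt{2\log N/L}$ and

$$\Phi_j=\sum_b\exp\Big(\lambda\sum_{l<j}z_lb_l\Big),\qquad G_j=\Phi_j^{-1}\sum_bb_j\exp\Big(\lambda\sum_{l<j}z_lb_l\Big).$$

For fixed $\tau$, $G_j$ is a continuous function of $z_0,\ldots,z_{j-1}$. Hoeffding's lemma gives $\log(\Phi_{j+1}/\Phi_j)\le\lambda z_jG_j+\lambda^2/2$. Summing over $j$ and using $\Phi_0=N$, we obtain

$$\max_{b\in\tau}\Big|\sum_{j<L}z_jb_j\Big|\le\sum_{j<L}z_jG_j+\sqrt{2L\log(2|\tau|)}.$$

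Apply this with $\tau=\mathcal T_t$ and $z_j=w_{t+j}$, and sum over $t<n$. By (6) the left side is at least $Ln\Gamma_n(p^*)-L^2$. By (5) the terms involving $G_j$ are negligible. The ergodic theorem and Jensen's inequality now give

$$\limsup_n\Gamma_n(p^*)\le\sqrt{2L^{-1}E\log(2\Delta_L)}\quad\text{w.p.1.}$$

Let $L\to\infty$. □

For nonempty $\tau\subseteq\{0,1\}^L$, put $r(\tau)=E\max_{b\in\tau}\sum_{j<L}\sigma_jb_j$.

**Proposition 4** *For binary non-anticipating labels and every $L$, $nR_n(q^*)$ is at most $L^{-1}\sum_{t<n}r(\mathcal T_t)$ plus a negligible term.*

**Proof:** For $s\in\{-1,1\}^L$ let $\phi(s)=\max_{b\in\tau}\sum_js_jb_j$, and define

$$D_j=\tfrac12E\big[\phi(s_0,\ldots,s_{j-1},1,\sigma_{j+1},\ldots,\sigma_{L-1})-\phi(s_0,\ldots,s_{j-1},-1,\sigma_{j+1},\ldots,\sigma_{L-1})\big].$$

Then $D_j\in[0,1]$, and $D_j$ depends only on $\tau$ and $s_0,\ldots,s_{j-1}$. Replacing the random signs by those of $s$ one at a time gives $\phi(s)=r(\tau)+\sum_js_jD_j$. Take $s_j=2y_j-1$ with $y_j\in\{0,1\}$. Since $|d-y_j|=y_j-s_jd$ for $d\in[0,1]$, we get

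$$\sum_{j<L}|D_j-y_j|=\min_{b\in\tau}\sum_{j<L}|b_j-y_j|+r(\tau).$$

Apply this with $\tau=\mathcal T_t$ and $y_j=Y_{t+j}$, and sum over $t<n$. By (6) the right side is at most

$$L\min_C\sum_{i<n}|I_C(X_i)-Y_i|+\sum_{t<n}r(\mathcal T_t)+L^2.$$

Each $D_j$ can be written as a polynomial in the earlier binary labels of its block, so (5) applies to $G=1-2D_j$. By (4), (5) and (6), the left side is at least $L\sum_{i<n}\min(p_i^*,1-p_i^*)$ plus a negligible term. The claim follows from (3). □

The converse for $\Gamma_n$ needs an argument, because a rule may bias later forecasts in order to cancel earlier errors. A volume estimate limits such cancellation.

**Proposition 5** *Fix $x_0,\ldots,x_{n-1}$ and a rule $p$, and let $W=(Y_i-p_i)_{i<n}$ be its error vector for coin labels. Let $\gamma>0$, and let $\|\cdot\|$ be a seminorm on $\mathbb R^n$ such that $\|z\|\ge\gamma\|z\|_1/2$ for all $z$ supported on a fixed set $S$ of size $k\ge1$. Then*

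$$E\|W\|\ge\frac{\gamma k}{16e}\,2^{-n/k}.$$

**Proof:** Put $\delta=E\|W\|$. Take independent copies $W^{(1)},W^{(2)},\ldots$ and let $\bar W=\sum_{l\ge1}2^{-l}W^{(l)}$. Then $\bar W\in[-1,1]^n$ and $E\|\bar W\|\le\delta$.

Condition on the labels before time $i$ in all the copies. This fixes $\bar W_0,\ldots,\bar W_{i-1}$ and all the forecasts at time $i$, while $\sum_l2^{-l}Y_i^{(l)}$ remains uniform on $[0,1]$. Hence $\bar W$ has a density bounded by one. By Markov's inequality, the set $K=\{z\in[-1,1]^n:\|z\|\le2\delta\}$ has volume at least $1/2$.

Two points of $K$ that agree outside $S$ are at $\ell_1$ distance at most $8\delta/\gamma$. Each section of $K$ parallel to $\mathbb R^S$ therefore has volume at most $(16\delta/\gamma)^k/k!$. Thus

$$\frac12\le2^{n-k}\Big(\frac{16e\delta}{\gamma k}\Big)^k,$$

and the claim follows. □

The last ingredient is a standard compactness argument. Let $\mathcal A$ be the algebra on $\mathcal X^{\mathbb Z}$ generated by the sets $\{x_i\in B\}$, $B\in\mathcal S_0$, and the sets $\{b\in\mathcal T(x_i,\ldots,x_j)\}$. It is countable and shift-invariant. Let $\Omega_0$ be the set of paths along which every $A\in\mathcal A$ has limiting frequency $\mathbb P(X\in A)$. This set has probability one.

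**Lemma 2** *Let $K$ be a compact metric space, $x\in\Omega_0$, $n_k\to\infty$ and $z^{(k)}\in K^{\mathbb Z}$. There is a $K$-valued process $Z$, jointly stationary with $X$, such that along a subsequence*

$$\frac1{n_k}\sum_{i<n_k}I_A(\theta^ix)\,u(\theta^iz^{(k)})\to E\,I_A(X)u(Z)$$

*for every $A\in\mathcal A$ and every continuous $u$ on $K^{\mathbb Z}$.*

**Proof:** By separability and a diagonal argument, the averages converge along a subsequence to limits $\Lambda(A,u)$. For $u\ge0$ we have $0\le\Lambda(A,u)\le\|u\|_\infty\mathbb P(X\in A)$. So $\Lambda(\cdot,u)$ extends to a measure with a bounded density $\kappa(\cdot,u)$ with respect to the law of $X$.

Take a countable dense rational subspace of the continuous functions that contains the constant 1. For almost every path $x'$, the map $\kappa(x',\cdot)$ is linear and positive on this subspace, and $\kappa(x',1)=1$. It is therefore integration against a probability measure, which we take as the conditional law of $Z$ given $X=x'$. The limits $\Lambda$ are shift-invariant, so $(X,Z)$ is stationary. □

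**Proof of Theorem 2:** Since $E\,r(\mathcal T_0)=EM_L$, Proposition 4 bounds both $\limsup R_n(q^*)$, almost surely, and $\limsup\sup_YE\,R_n(q^*)$ by $EM_L/L$. Let $L\to\infty$. For the lower bound, take coin labels and any rule $q$. Then

$$nR_n(q)=M_n-\sum_{i<n}\sigma_iq_i,\tag{7}$$

and the sum is a martingale with bounded increments. Hence $E\,R_n(q)=EM_n/n\ge\rho$. □

**Proof of Theorem 1:** By Proposition 3, Theorem 2 and Lemma 1, part a implies b and c. By (7), every rule has $R_n\to\rho\ge0$ w.p.1 for coin labels. So each of b and c implies d.

Suppose that a fails, so that $\rho>0$ and $v>0$. Then no rule has $R_n\to0$ for coin labels. Apply Proposition 5 conditionally on $X$, with $\|z\|=\max_C|\sum z_iI_C(X_i)|$, with $S$ a largest shattered set, and with $\gamma=1$. This gives $\liminf E\,\Gamma_n(p)\ge v\,2^{-1/v}/(16e)$ for every rule $p$. As $\Gamma_n\le1$, part d fails.

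If a process $Z$ as in e exists, then $EV_n\ge n\,\mathbb P(Z_0=1)$, so $v>0$ and a fails. Conversely, let $v>0$ and fix $x\in\Omega_0$ along which $V_n/n\to v$. Let $z^{(n)}$ be the indicator of a largest shattered subset of $\{0,\ldots,n-1\}$. Lemma 2 yields a process $Z$ with $\mathbb P(Z_0=1)=v$. The event that $\{i:|i|\le m,\ z_i=1\}$ is shattered is a finite disjoint union of products of a set in $\mathcal A$ with a cylinder. It holds at every shift of $(x,z^{(n)})$, so it has probability one for $(X,Z)$. Since $m$ is arbitrary, e fails. □

## 4 Classes of Functions

Let $\mathcal F$ be a countable class of measurable functions with values in $[-1,1]$. Let $N_n(\epsilon)$ be the $\epsilon$-covering number of $\{(f(X_i))_{i<n}:f\in\mathcal F\}$ in the norm $n^{-1}\|\cdot\|_1$. For i.i.d. observations, Vapnik and Chervonenkis (1981) showed that the uniform strong law for $\mathcal F$ is equivalent to

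$$n^{-1}E\log N_n(\epsilon)\to0\quad\text{for every }\epsilon>0.\tag{8}$$

Define $\Gamma_n(p)$ as before, with $f\in\mathcal F$ in place of $I_C$.

**Theorem 3** *Let $X$ be stationary and ergodic. If (8) holds, then for every non-anticipating label sequence, w.p.1,*

$$\Gamma_n(p^*)\to0\quad\text{and}\quad\limsup_n\frac1n\Big[\sum_{i<n}(Y_i-p_i^*)^2-\inf_{f\in\mathcal F}\sum_{i<n}(Y_i-f(X_i))^2\Big]\le0.$$

*If (8) fails, then for coin labels no rule has $\Gamma_n(p)\to0$ in probability.*

A set $S$ of times is *$\gamma$-shattered* if there are levels $c_i$ such that, for every $S'\subseteq S$, some $f\in\mathcal F$ has $f(X_i)\ge c_i+\gamma$ on $S'$ and $f(X_i)\le c_i$ on $S\setminus S'$. The following bound was proved by Mendelson and Vershynin (2003) for the larger $L_2$ covering numbers.

**Lemma A (Mendelson and Vershynin)** *There are absolute constants $c,c'>0$ such that $N_n(\epsilon)\le(2/\epsilon)^{c'k}$ for $0<\epsilon<1$, where $k$ is the size of the largest $c\epsilon$-shattered subset of $\{0,\ldots,n-1\}$.* □

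**Proof of Theorem 3:** Fix $\epsilon$, $L$ and a finite $\epsilon$-net $Q$ of $[-1,1]$. Let $\mathcal T_t$ be a smallest subset of $Q^L$ that covers the vectors $(f(X_{t+j}))_{j<L}$ to within $2\epsilon$, with ties broken in a fixed order. This is a measurable function of the block with finitely many values, and $|\mathcal T_0|\le N_L(\epsilon)$. Replacing $f$ by its approximant changes a block sum $\sum_jw_{t+j}f(X_{t+j})$ by at most $2\epsilon L$. The proof of Proposition 3 therefore gives

$$\limsup_n\Gamma_n(p^*)\le2\epsilon+\sqrt{2L^{-1}E\log(2N_L(\epsilon))}\quad\text{w.p.1.}$$

Let $L\to\infty$ and then $\epsilon\to0$. For the squared loss, note that

$$(Y_i-p_i^*)^2-(Y_i-f(X_i))^2\le2w_if(X_i)-2w_ip_i^*,$$

and that $\sum_{i<n}w_ip_i^*=O(\sqrt n)$ by Proposition 1.

Suppose that (8) fails for some $\epsilon\in(0,1)$, and put $\gamma=c\epsilon$. By Lemma A there is a $\delta>0$ such that, for infinitely many $n$, with probability at least $\delta$ some $S\subseteq\{0,\ldots,n-1\}$ of size at least $\delta n$ is $\gamma$-shattered. For $z$ supported on $S$, choose $f$ and $f'$ corresponding to $S'=\{i:z_i>0\}$ and to its complement in $S$. Then $\sum z_i(f-f')(X_i)\ge\gamma\|z\|_1$. So the seminorm $\sup_f|\sum z_if(X_i)|$ satisfies the hypothesis of Proposition 5, and $E\,\Gamma_n(p)$ does not tend to zero. As $\Gamma_n\le1$, the result follows. □

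## 5 Unrestricted Labels

We return to classes of sets and drop the assumption of non-anticipation. Let $R_n^*(q)$ be the maximum of $R_n(q)$ over all $2^n$ binary label strings, so that the labels may be chosen after the whole sample is seen.

For a binary process $Z$ jointly stationary with $X$, let

$$e(Z)=E\min(\pi,1-\pi),\qquad \pi=\mathbb P(Z_0=1\mid X_{\le0},Z_{<0}),$$

be its least probability of error given the infinite past. Call such a process $\xi$ *realizable* if, almost surely, each of its finite segments agrees with $I_C(X_i)$ for some $C\in\mathcal C$. Define

$$\eta=\sup e(\xi),\qquad \rho^*=\sup\big[e(Z)-\mathbb P(Z_0\ne\xi_0)\big],$$

where the suprema are over stationary triples $(X,Z,\xi)$ in which $\xi$ is realizable.

**Theorem 4** *Let $X$ be stationary and ergodic and let $\mathcal C$ be countable.*

*a. $\limsup_nR_n^*(q^*)\le\rho^*$ w.p.1, while $E\,R_n^*(q)\ge\rho^*$ for every rule $q$ and every $n$.*

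*b. $\eta\le\rho^*\le\sqrt{H(\eta)/2}$. Thus $\rho^*=0$ if and only if, for every realizable $\xi$, the label $\xi_0$ is almost surely a function of $(X_{\le0},\xi_{<0})$.*

*c. $\rho\le\rho^*$, with equality when $X$ is a trajectory.*

So the same rule is asymptotically minimax for unrestricted labels. For trajectories, which are the setting of Nobel's example, the entropy condition remains the exact criterion.

**Proof:** Given a triple $(X,Z,\xi)$, take $Y_i=Z_i$. Every rule has $E|q_i-Z_i|\ge e(Z)$, and the best set makes at most $\sum_{i<n}|Z_i-\xi_i|$ errors. Hence

$$E\,R_n(q)\ge e(Z)-\mathbb P(Z_0\ne\xi_0),\tag{9}$$

which gives the lower bound in a.

For the upper bound, fix $x\in\Omega_0$. Choose times $n_k$ and label strings along which the regret of $q^*$ tends to $\limsup R_n^*(q^*)$, and let $C_k$ be a best set for the $k$th string. Apply Lemma 2 to $z_i^{(k)}=(y_i,p_i^*,I_{C_k}(x_i))$, with the first two entries set to zero outside $0\le i<n_k$. We obtain a stationary process $(X,Z,\Pi,\xi)$.

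The event that the third entries on $[-m,m]$ form a vector in $\mathcal T(x_{-m},\ldots,x_m)$ holds at every shift, so $\xi$ is realizable. Proposition 1 holds uniformly in the data, so $Z_0-\Pi_0$ is orthogonal to every elementary test. Therefore

$$\Pi_0=\mathbb P(Z_0=1\mid X_{\le0},Z_{<0},\Pi_{\le0}).$$

By (3), the regrets converge to $E\min(\Pi_0,1-\Pi_0)-\mathbb P(Z_0\ne\xi_0)$. The first term is at most $e(Z)$ by Jensen's inequality. This proves a.

Taking $Z=\xi$ gives $\eta\le\rho^*$. For the other inequality in b, write $\mathcal H$ for conditional Shannon entropy. Let $Q_n$ be the product, over $i<n$, of the conditional distributions of $(Z_i,\xi_i)$ given $X_{\le i}$ and $(Z_j,\xi_j)_{0\le j<i}$. Regard it as a random probability distribution on strings of $n$ pairs, and let $\tilde Q_n$ be its marginal on the first entries. Each ratio $\tilde Q_{i+1}/\tilde Q_i$ is a distribution for $z_i$ that depends only on $X_{\le i}$ and $z_0,\ldots,z_{i-1}$. Since relative entropy is nonnegative,

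$$\sum_{i<n}\mathcal H(Z_i\mid X_{\le i},Z_0,\ldots,Z_{i-1})\le-E\log\tilde Q_n(Z)\le-E\log Q_n(Z,\xi).$$

Divide by $n$ and use stationarity and martingale convergence. Together with the chain rule and the concavity of $H$, this gives

$$\begin{aligned}\mathcal H(Z_0\mid X_{\le0},Z_{<0})&\le\mathcal H(Z_0,\xi_0\mid X_{\le0},Z_{<0},\xi_{<0})\\&\le H(e(\xi))+\mathcal H(Z_0\mid X_{\le0},Z_{<0},\xi_{\le0}).\end{aligned}$$

Let $\pi'=\mathbb P(Z_0=1\mid X_{\le0},Z_{<0},\xi_{\le0})$. By the last display and Pinsker's inequality, $2E(\pi'-\pi)^2\le H(\eta)$. Therefore

$$e(Z)\le E\min(\pi',1-\pi')+E|\pi'-\pi|\le\mathbb P(Z_0\ne\xi_0)+\sqrt{H(\eta)/2},$$

which proves b.

Coin labels, (7) and part a give $\rho\le\rho^*$. For a trajectory every $Z$ is non-anticipating, so (9) and Theorem 2 give $\rho^*\le\rho$. □

## 6 Counterexamples

The following examples show that the form of Theorem 1 cannot be simplified in four natural ways.

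**Theorem 5** *In each of a–c there are a stationary ergodic process and a countable class with the stated properties.*

*a. The uniform strong law (1) holds, but $h>0$.*

*b. The process is a trajectory and $h>0$, but there is no $A$ with $P(A)>0$ for which $\{i\ge0:X_i\in A\}$ is almost surely shattered.*

*c. $h=0$, but $\rho^*=1/2$.*

*Moreover:*

*d. Let $\mathcal C$ consist of the intervals $[0,r]\subseteq[0,1]$ with $r$ rational. For every rule $q$ and every sequence $a_n\to0$, there are a stationary ergodic process and binary labels $Y_i=f(X_i)$ such that $\mathbb P(R_n(q)\ge1/4)\ge a_n$ for infinitely many $n$.*

By part a, the law (1) does not guarantee learning. By part b, Talagrand's set $A$ has to be replaced by a random set of times. Part c shows that non-anticipation is needed, and part d that there is no rate valid for all processes.

**Proof of a:** Let $Tx=x+\alpha\bmod1$ on $[0,1)$ with $\alpha$ irrational, and let $X$ be its trajectory under Lebesgue measure. Take an interval $B$ of positive length that is disjoint from $TB$. For each finite union $D$ of rational intervals, put $C_D=(B\cap D)\cup T(B\setminus D)$. Then

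$$I_{C_D}=I_{TB}+I_{B\cap D}-I_{B\cap D}\circ T^{-1}.$$

The last two terms telescope along the trajectory, so (1) holds. The times of the visits to $B$ are shattered, so $h>0$. □

**Proof of b:** Use the same rotation. Call $x$ and $T^tx$ *opposed* if $\lfloor x+t\alpha\rfloor$ is odd. Let $d_m$ be the least distance from $t\alpha$ to an integer over $0<t\le2m$. Partition $[0,1)$ into finitely many intervals shorter than $d_m/2$. Let $\mathcal C_m$ consist of the unions of these cells that contain no opposed pair $x,T^tx$ with $|t|\le m$, and let $\mathcal C=\bigcup_m\mathcal C_m$.

Fix $x\notin\mathbb Z+\alpha\mathbb Z$. We claim that the times $t$ with $\lfloor x+t\alpha\rfloor$ even, which have density $1/2$, are shattered. Let $J'\subseteq J$ be finite sets of such times, and take $m$ larger than the diameter of $J$. Let $C$ be the union of the cells containing the points $T^ax$, $a\in J'$. It contains no $T^ax$ with $a\in J\setminus J'$.

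Suppose that $z$ lies in the cell of $T^ax$ and $T^tz$ lies in the cell of $T^bx$, where $a,b\in J'$ and $|t|\le m$. Then $(a+t-b)\alpha$ is at distance less than $d_m$ from an integer, so $t=b-a$. The number $T^ax+(b-a)\alpha$ is not an integer and has even integer part. For large $m$ the cells are so short that $z+(b-a)\alpha$ has the same integer part. Thus $C\in\mathcal C_m$, which proves the claim. Hence $h>0$.

An opposed pair lies in only finitely many members of $\mathcal C$, so it cannot occur within an infinite shattered set. If $P(A)>0$, ergodicity of the rotation by $\alpha$ modulo 2 shows that, for almost every $x\in A$, one has $x+t\alpha\in A+1\pmod2$ for infinitely many $t>0$. The visits of such an $x$ to $A$ are infinite in number and include an opposed pair. They are therefore not shattered. □

**Proof of c:** Let $b_i$ be independent fair bits and put $X_i=(b_i,b_{i-1},\ldots)$. Call a binary word $u=u_1\cdots u_{3m}$ *admissible* if no word of length $m$ occurs in it twice. Say that time $i$ *matches at $a$* if $2m\le a<3m$ and

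$$b_{i-2m+1}\cdots b_i=u_{a-2m+1}\cdots u_a.$$

There is at most one such $a$. Define $C_u$ by requiring that $X_i\in C_u$ exactly when $i$ matches at some $a$ with $u_{a+1}=1$. Let $\mathcal C$ consist of the sets $C_u$ for admissible words of lengths $3m_k$, where $m_1=1$ and $m_k=\sum_{j<k}8^{m_j}$.

Suppose that $i<i'\le i+m$ match at $a$ and $a'$. Their windows share the word $b_{i-m+1}\cdots b_i$, so admissibility forces $a'-a=i'-i$. All intermediate times then match, and $I_{C_u}(X_j)=b_{j+1}$ for $i\le j<i'$. Given $X$, the trace of $C_u$ on $n\le m$ consecutive times is thus determined by an interval and one bit. For $n=m_k$, the words of length at least $3m_k$ give at most $n^2+n+1$ traces, and there are at most $n$ shorter words. Hence $\Delta_n\le(n+1)^2$ for these $n$, and $h=0$.

The word $u=b_{-2m+1}\cdots b_m$ fails to be admissible with probability at most $(2m+1)^22^{-m}$. When it is admissible, $I_{C_u}(X_i)=b_{i+1}$ for $0\le i<m$. Letting $m=m_k\to\infty$ and using stationarity, we see that $\xi_i=b_{i+1}$ is realizable. Since $e(\xi)=1/2$, the largest possible value, $\rho^*=1/2$. □

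**Proof of d:** For $k\ge1$, choose increasing $n_k$ with $a_{n_k}\le2^{-k}/6$, and disjoint open intervals $J_k\subseteq[0,1]$. In $J_k$, form a list of $2n_k$ labelled points by bisection. At each step, label the current midpoint by a fair coin, and keep the right half if the label is 1 and the left half otherwise. Some member of $\mathcal C$ agrees with the whole list.

For $1\le t\le n_k$, run $q$ on the $n_k$ consecutive entries that start with the $t$th. Its average loss has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. Fix outcomes of the coins for which this happens for at least a third of the values of $t$. These outcomes define $f$.

Let $X$ be the Markov chain that runs through a list and, on reaching its end, starts list $k$ with probability proportional to $2^{-k}/n_k$. The chain is irreducible, and its stationary distribution gives mass $2^{-k}/(2n_k)$ to each point of list $k$. The stationary chain is ergodic and satisfies $\mathbb P(R_{n_k}(q)\ge1/4)\ge2^{-k}/6\ge a_{n_k}$. □
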